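# How much Gaussian noise can independent components contain?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical Bayes shrinkage of functional data becomes tractable if the basis coefficients of a curve, which are a signal plus Gaussian noise, also follow an independent component analysis (ICA) model. We ask when these two assumptions can hold together, that is, which Gaussian laws are convolution factors of a given product law. The growth of the source densities off the real axis yields an inequality that every compatible noise covariance must satisfy. For analytic sources with Lipschitz scores, we prove that this inequality is also sufficient, up to a factor tending to one, when the noise is spread thinly over the coordinates. Neither the dimension nor the rank enters the result. In particular, the largest Gaussian variable that $K$ independent copies of a source can share has precision $K/\tau^2+O(\log K)$, where $\tau$ is explicit and the logarithm cannot be removed in general. The constant $\tau^2$ can be arbitrarily larger than the largest Gaussian variance contained in one copy, and arbitrarily smaller than the inverse Fisher information. It also gives the rate at which Gaussian observations can be converted without error into observations from another location family.

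*Keywords*: Tweedie's Formula, Independent Component Analysis, Gaussian Factors, Comparison of Experiments

## 1 Introduction

Functional observations are often modeled as mean curves plus Gaussian process noise. Projection onto $K$ basis functions turns a curve into a vector $\theta=\mu+\gamma$, where $\mu$ has an unknown prior and $\gamma\sim N(0,\Sigma_\gamma)$. Tweedie's formula expresses the posterior mean of $\mu$ through the score function of $\theta$ (Efron, 2011). To estimate this $K$-variate function, the FEmBa method of Derenski, Fan, James and Xu (2022) assumes that $Z=W_0\theta$ has independent coordinates for some invertible $W_0$.

Independence is here imposed on the *noisy* vector. The unmixed noise has covariance $S=W_0\Sigma_\gamma W_0^\top$, which need not be diagonal, so the signal must cancel the dependence of the noise exactly. In this paper we ask for which source distributions and which $S$ such a signal exists.

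As a concrete example, let $Z_1,\dots,Z_K$ be independent copies of one source, and let the noise be a single $N(0,s)$ offset added to every coordinate. Write $s_K$ for the largest possible $s$. In the scalar case, $s_1=\sigma^2$ is the variance of the largest Gaussian convolution factor of the source. Extracting this factor from each coordinate, and keeping only the average, gives $s_K\ge\sigma^2/K$. Adding an independent signal cannot increase Fisher information, so $s_K\le 1/(KJ)$, where $J$ is the Fisher information of the source.

Both bounds can be off by an arbitrarily large factor. If the source has a Gaussian factor and its density $f_1$ has a Lipschitz score, we show that

$$
\frac1{s_K}=\frac K{\tau^2}+O(\log K),\qquad 
\frac1{\tau^2}=\sup_{x\in\mathbb R,\ y\ne0}\ \frac2{y^2}\log\frac{|f_1(x+iy)|}{f_1(x)} . \tag{1}
$$

We also prove an asymptotically sharp criterion for unequal sources and noise of any rank, provided $\sum_kS_{kk}^2$ is small.

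The closest earlier work we know is that of Kagan and Klebanov (2010). They study characteristic functions of the form $\varphi_1(s)\varphi_2(t)\exp(s^\top Ct)$ and leave open the description of the admissible pairs; see also Kagan and Székely (2016). Our signal has a characteristic function of this form with $K$ factors. For the comparison of experiments, Mu et al. (2021) and Farooq et al. (2024) describe exact large-sample dominance by Rényi-type divergences when the parameter set is finite. For a real location parameter, Hájek (1970) gives a limiting Gaussian factor, and Lou, Bresler and Pananjady (2025) construct approximate reductions from a Gaussian observation. To our knowledge, the exact rate for a Gaussian source and a non-Gaussian location target has not been determined before.

Our proofs draw on the theory of ridge functions (Linnik and Ostrovskii, 1977). The idea that a ridge inequality and a saddle point argument make high convolution powers positive comes from work on polynomials by De Angelis (2003), Bergweiler and Eremenko (2015) and Michelen and Sahasrabudhe (2020). Here the factors differ from one another, and the oscillatory integral has unbounded dimension. We control it with a Gaussian transportation inequality.

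Section 2 sets up the model and derives the necessary condition. Section 3 gives the converse results, and Section 4 contains examples showing their sharpness. Proofs are in the supplementary material.

## 2 Compatible Noise in the ICA Model

Let $Z=(Z_1,\dots,Z_K)^\top$ have independent coordinates with densities $f_k$ and scores $u_k=f_k'/f_k$. Write $f(z)=\prod_kf_k(z_k)$ and $u(z)=(u_k(z_k))_{k\le K}$, and let $\varphi$ be the characteristic function of $Z$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Definition 1.** *A matrix $S\succeq0$ is compatible if $Z$ has the law of $\nu+G$, where $G\sim N(0,S)$ is independent of the signal $\nu$.*

Equivalently, $\varphi(t)e^{t^\top St/2}$ is a characteristic function. Hence the compatible set is closed, and it contains $S'$ whenever it contains some $S\succeq S'\succeq0$. For nonsingular $S$, compatibility says exactly that the population FEmBa rule $z\mapsto z+Su(z)$ is the posterior mean under some prior, because a score determines its density.

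Let $\sigma_k^2$ be the largest compatible variance for $Z_k$ alone. The elementary implications are

$$
S\preceq\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)\ \Longrightarrow\ S\text{ is compatible}\ \Longrightarrow\ S_{kk}\le\sigma_k^2\text{ for all }k. \tag{2}
$$

### 2.1 Signals with Light Tails

In one case the model is rigid.

**Proposition 1.** *Suppose $S$ is nonsingular and compatible, and $\mathbb Ee^{\lambda|\nu|^2}<\infty$ for every $\lambda$. Then $S$ is diagonal and $\nu$ has independent coordinates.*

Thus, for a bounded prior, $W_0$ diagonalizes both $\Sigma_\gamma$ and $\operatorname{Cov}(\theta)$. If their generalized eigenvalues are distinct, an eigendecomposition recovers the independent components. The difficulty of our question lies with priors that have Gaussian or heavier tails.

### 2.2 Tweedie's Formula at Imaginary Arguments

If $f_k$ is positive on $\mathbb R$ and extends to an entire function, define

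$$
\rho_k(y)=\sup_{x\in\mathbb R}\log\frac{|f_k(x+iy)|}{f_k(x)},\qquad \frac1{\tau_k^2}=\sup_{y\neq0}\frac{2\rho_k(y)}{y^2}.
$$

**Condition 1.** *Each $f_k$ is positive on $\mathbb R$ and entire, and $\rho_k(y)\le My^2/2$ for all $y$ and $k$.*

This costs little. If $\sigma_k>0$, then $f_k$ is a location mixture of $N(0,\sigma_k^2)$ densities, and the triangle inequality gives $\rho_k(y)\le y^2/(2\sigma_k^2)$. So $\tau_k\ge\sigma_k$.

**Proposition 2.** *Assume Condition 1, and let $S=AA^\top$ with $A\in\mathbb R^{K\times r}$. The following are equivalent.*

*(a) $S$ is compatible.*

*(b) One Markov kernel maps $N(a,I_r)$ to the law of $Z+Aa$ for every $a\in\mathbb R^r$.*

*(c) For every $z$, the function $y\mapsto e^{-|y|^2/2}f(z+iAy)/f(z)$ is a characteristic function.*

*Each of them implies the ridge inequality*

$$
\sum_{k=1}^K\rho_k\big((Ay)_k\big)\le\frac{|y|^2}2\qquad\text{for all }y\in\mathbb R^r. \tag{3}
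$$

The equivalence of (a) and (b) is a case of Boll's convolution theorem (see Torgersen, 1991). Part (c) is Tweedie's formula for the whole posterior law. Inequality (3) depends on $A$ only through $S$, and it holds whenever $S\preceq\operatorname{diag}(\tau_1^2,\dots,\tau_K^2)$.

Of all the constraints on a characteristic function, (3) retains only that its modulus is at most one. We show next that for thinly spread noise the others are asymptotically redundant.

## 3 The Threshold for Compatibility

### 3.1 Assumptions

Letting $y\to0$ in Condition 1 gives $u_k'\ge-M$. We add the opposite bound.

**Condition 2.** *$u_k'(x)\le M$ for all $x$ and $k$.*

If $Z_k=Y_k+N(0,s)$ with $s>0$, then $\operatorname{Var}(Y_k\mid Z_k)=s+s^2u_k'(Z_k)$. Condition 2 then asks for a bounded posterior variance.

### 3.2 Main Results

In this section $c$ and $C$ are positive universal constants.

**Theorem 1.** *Assume Conditions 1 and 2. Let $S$ satisfy (3), let $\eta\in(0,1)$, and put $\Lambda=1+M\|S\|$. If*

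$$
M^2\sum_{k=1}^KS_{kk}^2\le c\,(\eta/\Lambda)^{10}, \tag{4}
$$

*then $(1-\eta)S$ is compatible. The signal has the strictly positive density $z\mapsto\mathbb Ef(z+iG)$, where $G\sim N(0,(1-\eta)S)$.*

Together with Proposition 2, this determines the compatible set up to a factor $1+o(1)$ when $M$ and $\|S\|$ are bounded and $\sum_kS_{kk}^2\to0$. In this regime, $\sigma_k^2$ can be replaced by $(1-o(1))\tau_k^2$ in the sufficient condition of (2). We prove Theorem 1 in Section S2.2.

**Remark 1.** The regime includes noise of bounded trace with $\max_kS_{kk}\to0$. It also includes noise of bounded norm and rank $o(\sqrt K)$ whose diagonal entries are comparable. A diagonal part of $S$ need not be small, since it can first be removed from the sources, provided the remaining sources satisfy the two conditions.

For noise of rank one, the loss is only an additive logarithm. Let $s(v)$ be the largest $s$ for which $svv^\top$ is compatible, and define

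$$
I(v)=\sup_{y\ne0}\frac2{y^2}\sum_{k=1}^K\rho_k(v_ky).
$$

**Theorem 2.** *Assume Conditions 1 and 2. For every $v\neq0$ with $\max_k|v_k|\le1$,*

$$
I(v)\le\frac1{s(v)}\le I(v)+CM\log(2+|v|^2).
$$

Taking $v=\mathbf 1=(1,\dots,1)^\top$ gives (1) and its statistical consequences.

**Corollary 1.** *Let the sources have a common density $f_1$ satisfying Conditions 1 and 2. Then*

$$
\frac K{\tau^2}\le\frac1{s_K}\le\frac K{\tau^2}+CM\log(2+K).
$$

*Consider $K$ independent observations from $f_1(\cdot-\vartheta)$, with $\vartheta\in\mathbb R$ unknown.*

*(i) They can be simulated exactly from $m$ independent $N(\vartheta,\tau^2)$ observations if $m\ge K+CM\tau^2\log(2+K)$. They cannot if $m<K$.*

*(ii) The error of every translation equivariant estimator of $\vartheta$ has $N(0,s_K)$ as a convolution factor.*

**Remark 2.** We do not describe the compatible set for general noise in a fixed dimension, where (3) can be insufficient even for $K=1$. We also do not know whether the sum in (4) can be replaced by a maximum. The exponent 10 has not been optimized.

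#### 3.2.1 Proof sketch

The only candidate for the signal density is $\mathbb Ef(z+iG)$, so we must show that this oscillatory integral is positive at every $z$. After moving the contour to a real saddle point and absorbing the quadratic terms, it is a positive multiple of $\mathbb EH(\zeta)$, with $\zeta$ standard Gaussian. Under (4), $H$ is close to 1 with high probability. On the remaining event it may be exponentially large. Inequality (3) and Talagrand's transportation inequality show that $\mathbb E|H|$ is nevertheless close to 1, so this event cannot change the sign.

In rank one, a reflection argument bounds all higher derivatives of the exponent by its second derivative. This allows us to work almost at the threshold itself.

## 4 Examples

### 4.1 The Constant $\tau$ Can Far Exceed $\sigma$

The necessary condition in (2) cannot be improved in terms of $\sigma$ alone, even for identical sources.

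**Proposition 3.** *For every $K$ and $\varepsilon\in(0,1)$ there is a density with $\sigma>0$, satisfying Conditions 1 and 2, such that every $S\succeq0$ with $\max_kS_{kk}\le(1-\varepsilon)\sigma^2$ is compatible with $K$ independent copies.*

In particular, $K$ independent variables can all contain the *same* Gaussian variable, carrying nearly all the Gaussian variance that any one of them contains. Applying (3) to $S=(1-\varepsilon)\sigma^2\mathbf 1\mathbf 1^\top$ gives $\tau^2\ge(1-\varepsilon)K\sigma^2$.

### 4.2 Fisher and Rényi Bounds Do Not Give $\tau$

Put $L=\sup_x(-u_1'(x))$. Since $J=-\mathbb Eu_1'(Z_1)$, we have $J\le L\le1/\tau^2$. Convexity of $\log f_1(x)+Lx^2/2$ bounds the Rényi divergence of order $\alpha>0$ between $f_1$ and its shift by $\vartheta$ by $\alpha L\vartheta^2/2$. This is the value for a Gaussian of variance $1/L$.

Now take $f_1(x)\propto(1+\delta\cos\omega x)e^{-\delta x^2/2}$, with $\delta=e^{-\omega^2/2}$. The ratio $|1+\delta\cos\omega(x+iy)|/(1+\delta\cos\omega x)$ is $1+O(y^2)$ near zero and $O(e^{\omega|y|})$ everywhere, uniformly in $x$. So Condition 1 holds, and Condition 2 is immediate. As $\omega\to\infty$, we have $L=O(\delta\omega^2)\to0$. Taking $x=0$, however, gives $\rho_1(\omega)\ge\omega^2/2-\log4$, so $\tau^2\le1+o(1)$. Fisher information and these Rényi divergences therefore miss the rate in Corollary 1 by an unbounded factor.

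### 4.3 Sharpness of the Remainder and of Condition 2

**Theorem 3.** *(i) The density*

$$
f_1(x)\propto\Big(1+\tfrac15\cosh^4\tfrac x2\,\sinh^2\tfrac x2\Big)e^{-x^2/2}
$$

*satisfies Conditions 1 and 2, has $\tau=1$, and has $1/s_K\ge K+(\log K)/(2\pi^2)-C$.*

*(ii) There is a density satisfying Condition 1, with $\tau\ge1$, for which $s_K=0$ for every $K$.*

---

# Supplementary material

Below, $\xi$ and $\zeta$ are standard Gaussian vectors, and universal constants may change between lines.

## S1 Proofs of Results in Section 2

### S1.1 Proof of Proposition 1

The density $f$ is smooth and positive, and

$$
F(z):=f(z)e^{z^\top S^{-1}z/2}\propto\mathbb E\exp\big(z^\top S^{-1}\nu-\nu^\top S^{-1}\nu/2\big).
$$

Hence $\log F$ is convex, with Hessian $S^{-1}+\operatorname{diag}(u_k'(z_k))$. In particular $L_k=\sup(-u_k')$ is finite. Since the $z_k$ can be varied separately, $B=S^{-1}-\operatorname{diag}(L_k)\succeq0$. The Hessian dominates $B$ everywhere, so $\log F(z)\ge z^\top Bz/2-O(1+|z|)$.

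On the other hand, $z^\top S^{-1}\nu\le|S^{-1}z|^2/(4\lambda)+\lambda|\nu|^2$ for every $\lambda>0$. Thus $\log F(z)\le o(|z|^2)$, which forces $B=0$. So $S$ is diagonal, and the characteristic function $\varphi(t)e^{t^\top St/2}$ of $\nu$ factorizes. ∎

### S1.2 An inversion formula

For $x\in\mathbb R^K$, define the entire functions

$$
g_k(w)=\frac{f_k(x_k+w)}{f_k(x_k)}\,e^{-wu_k(x_k)},
$$

and put $d_k=u_k'(x_k)$ and $D=\operatorname{diag}(d_k)$. The dependence on $x$ is suppressed.

**Lemma 1.** *Assume Condition 1, and suppose that for some $\eta>0$,*

$$
\sum_k\rho_k((Ay)_k)\le(1-\eta)|y|^2/2\quad\text{for all }y. \tag{S1}
$$

*Then $I+A^\top DA\succeq\eta I$ for every $x$. The function $p(z)=\mathbb Ef(z+iA\xi)$ is real and integrable, with Fourier transform $\varphi(t)e^{|A^\top t|^2/2}$. If*

$$
\mathbb E\prod_kg_k\big(i(A\xi)_k\big)>0\quad\text{for every }x\in\mathbb R^K, \tag{S2}
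$$

*then $p>0$ everywhere, and $AA^\top$ is compatible with signal density $p$.*

*Proof.* The expansion $\log|g_k(iy)|=-d_ky^2/2+O(y^4)$ and (S1) give $-A^\top DA\preceq(1-\eta)I$.

By (S1), $|f(z+iA\xi)|\le f(z)e^{(1-\eta)|\xi|^2/2}$, which gives integrability and justifies Fubini's theorem. The symmetry $\xi\mapsto-\xi$ shows that $p$ and the expectation in (S2) are real. Cauchy's theorem gives

$$
\int f_k(x+iy)e^{itx}dx=e^{ty}\int f_k(x)e^{itx}dx .
$$

Here we use rectangles whose vertical sides tend to infinity along points where $f_k\to0$; Condition 1 controls these sides. The Fourier transform of $p$ is therefore $\varphi(t)\,\mathbb Ee^{t^\top A\xi}$, as claimed.

Fix $z$. The function $a\mapsto\log f(z+Aa)+|a|^2/2$ has Hessian at least $\eta I$. Its minimizer satisfies $a=-A^\top u(x)$, where $x=z+Aa$. The integrand defining $p$, including the Gaussian weight, decays like $e^{-\eta|\operatorname{Re}\xi|^2/2}$ when $\operatorname{Im}\xi$ is bounded. We may thus replace $\xi$ by $\xi-ia$, obtaining

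$$
p(z)=e^{|a|^2/2}\,\mathbb E\big[f(x+iA\xi)e^{ia^\top\xi}\big]=e^{|a|^2/2}f(x)\,\mathbb E\prod_kg_k\big(i(A\xi)_k\big).\qquad∎
$$

### S1.3 Proof of Proposition 2

For (a)⇒(b), map the Gaussian observation $X$ to $AX+\nu$, with $\nu$ independent of $X$.

For (b)⇒(c), let $Z$ be the output of the kernel with input $\xi$. For almost every $z$ and all rational $a$,

$$
f(z-Aa)/f(z)=\mathbb E\big[e^{a^\top\xi-|a|^2/2}\mid Z=z\big].
$$

For such $z$ the conditional law has all exponential moments, so both sides are entire in $a$. Setting $a=-iy$ gives (c) for almost every $z$. Lévy's continuity theorem extends it to every $z$.

Under (c), $|f(z+iAy)|/f(z)\le e^{|y|^2/2}$. Taking the supremum over each $z_k$ gives (3). For $0<t<1$, the matrix $tA$ then satisfies (S1). The corresponding $p(z)$ is a positive multiple of the integral of the characteristic function in (c) against $e^{-(t^{-2}-1)|y|^2/2}$, so it is nonnegative. By Lemma 1, $t^2S$ is compatible. Letting $t\uparrow1$ proves (a). ∎

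## S2 Proofs of Results in Section 3

Replacing $Z$ by $\sqrt M Z$ and $S$ by $MS$, we assume $M=1$ in Sections S2.1 to S2.3. Then $|d_k|\le1$.

### S2.1 Regularity of the sources

**Lemma 2.** *Under Conditions 1 and 2 with $M=1$, the following hold uniformly in $k$ and $x$.*

*(i) $f_k$ has no zeros in $|\operatorname{Im}w|\le1/2$, and $|(\log f_k)''|\le C$ on $|\operatorname{Im}w|\le1/4$.*

*(ii) Let $h_k(y)=g_k(iy)e^{d_ky^2/2}$. There is a real $b_k$ with $|b_k|\le C$ such that $|\log h_k(y)-ib_ky^3|\le Cy^4$ for $|y|\le1/4$.*

*(iii) The function $\tilde\rho_k(y)=\rho_k(y)+d_ky^2/2$ satisfies $\log|h_k|\le\tilde\rho_k$ and*

$$
|\tilde\rho_k(y+y')-\tilde\rho_k(y)|\le4|y'|(|y|+|y'|).
$$

*Proof.* Condition 2 gives $g_k(t)\le e^{t^2/2}$ for real $t$, and Condition 1 then gives $|g_k(w)|\le e^{|w|^2/2}$. Since $g_k(0)=1$ and $g_k'(0)=0$, the Schwarz lemma yields $|g_k(w)-1|\le3|w|^2$ for $|w|\le1$. So $\log g_k$ is analytic and bounded by $\log4$ on $|w|\le1/2$, with real Taylor coefficients. As $x_k$ is arbitrary, Cauchy's estimates give (i) and (ii).

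The first claim in (iii) follows from the definitions. Next, the function

$$
(t,y)\mapsto\log|f_k(t+iy)|-\log f_k(t)+y^2/2
$$

is subharmonic by Condition 2, and at most $y^2$ by Condition 1. By the three lines theorem, its supremum over $t$, which is $\rho_k(y)+y^2/2$, is convex. It is also even and vanishes at zero. Its one-sided slopes at $y>0$ therefore lie in $[0,4y]$, by comparison with its value at $2y$. Subtracting $(1-d_k)y^2/2$ leaves slopes of modulus at most $4|y|$, which proves (iii). ∎

### S2.2 Proof of Theorem 1

We use Talagrand's (1996) inequality in the dual form of Bobkov and Götze (1999). If $W\ge0$ and $\Psi$ are measurable, and $\Psi(w)\le W(w')+|w-w'|^2/2$ for all $w,w'$, then

$$
\mathbb Ee^{\Psi(\zeta)}\le e^{\mathbb EW(\zeta)}. \tag{S3}
$$

The matrix $A=\sqrt{1-\eta}\,S^{1/2}$ satisfies (S1), so it suffices to prove (S2). Fix $x$, and set

$$
Q=I+A^\top DA,\qquad B=AQ^{-1/2},\qquad H(w)=\prod_kh_k((Bw)_k).
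$$

A change of variables shows that the expectation in (S2) equals $(\det Q)^{-1/2}\,\mathbb EH(\zeta)$. We have $\eta I\preceq Q\preceq\Lambda I$, and hence $BB^\top\preceq S/\eta$. With $\delta=\sum_kS_{kk}^2$, it follows that

$$
\|B\|^2\le\Lambda/\eta,\qquad\mathbb E\sum_k(B\zeta)_k^4\le3\delta/\eta^2. \tag{S4}
$$

**The typical value of $H$.** The variable $T=\sum_kb_k(B\zeta)_k^3$ has mean zero. By the Gaussian Poincaré inequality,

$$
\mathbb ET^2\le9\|B\|^2\,\mathbb E\sum_kb_k^2(B\zeta)_k^4\le C\Lambda\delta/\eta^3.
$$

By Lemma 2(ii), $|H(\zeta)-1|\le1/10$ whenever $|T|$ and $\sum_k(B\zeta)_k^4$ are both below a small universal constant. For sufficiently small $c$ in (4), Markov's inequality gives

$$
\mathbb P\big(|H(\zeta)-1|\le1/10\big)\ge9/10. \tag{S5}
$$

**Bounding $\mathbb E|H|$.** Applying (S1) at $y=Q^{-1/2}w$ gives

$$
\sum_k\tilde\rho_k((Bw)_k)\le\tfrac12y^\top(Q-\eta I)y\le\tfrac12(1-\eta/\Lambda)|w|^2.
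$$

Put $\varepsilon=\eta^2/(2\Lambda^2)$. By (S4),

$$
\sum_k\Big[\tilde\rho_k((Bw)_k)+\varepsilon(Bw)_k^2\Big]\le\tfrac12|w|^2. \tag{S6}
$$

We claim that for all real $y,y'$,

$$
\log|h_k(y+y')|\le\tilde\rho_k(y)+\varepsilon y^2+C\varepsilon^{-4}y'^4. \tag{S7}
$$

Let $t=c_1\sqrt\varepsilon$, where $c_1\le1/8$ is a small universal constant. Suppose first that $|y|,|y'|\le t$. Lemma 2 gives $\log|h_k(y+y')|\le C(y^4+y'^4)$ and $\tilde\rho_k(y)\ge\log|h_k(y)|\ge-Cy^4$. Since $y^4\le c_1^2\varepsilon y^2$, (S7) follows.

Suppose instead that $\max(|y|,|y'|)>t$. By Lemma 2(iii),

$$
\log|h_k(y+y')|\le\tilde\rho_k(y)+4|y'|(|y|+|y'|).
$$

If $|y'|\le\varepsilon|y|/8$, the last term is at most $\varepsilon y^2$. Otherwise $|y'|\ge\varepsilon t/8$, and the last term is at most $36y'^2/\varepsilon\le C\varepsilon^{-4}y'^4$. This proves (S7).

Apply (S7) with $y=(B(w-w'))_k$ and $y'=(Bw')_k$, sum over $k$, and use (S6). The result is

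$$
\log|H(w)|\le\tfrac12|w-w'|^2+C\varepsilon^{-4}\sum_k(Bw')_k^4.
$$

By (S3), (S4) and (4), for sufficiently small $c$,

$$
\mathbb E|H(\zeta)|\le\exp\big(C(\Lambda/\eta)^{10}\delta\big)\le11/10. \tag{S8}
$$

**Combining the bounds.** The quantity $\operatorname{Re}H+|H|$ is nonnegative everywhere, and at least $9/5$ on the event in (S5). Hence

$$
\mathbb EH(\zeta)=\mathbb E\big[\operatorname{Re}H+|H|\big]-\mathbb E|H|\ge\tfrac95\cdot\tfrac9{10}-\tfrac{11}{10}>0.
$$

This proves (S2) for every $x$. ∎

### S2.3 Proof of Theorem 2

The lower bound is (3) with $A=\sqrt{s(v)}\,v$.

For the upper bound, write $I=I(v)$, so that $0\le I\le|v|^2$. Let $b=C_1\log(2+|v|^2)$, with $C_1$ a large universal constant. Then $A=v/\sqrt{I+b}$ satisfies (S1). Fix $x$ and define

$$
F(w)=e^{Iw^2/2}\prod_kg_k(v_kw).
$$

By Lemma 1, it suffices to show that $\int F(iy)e^{-by^2/2}dy>0$.

The definition of $I$ gives $|F(t+iy)|\le F(t)$ for real $t,y$. By Lemma 2(i), $\Phi=\log F$ is analytic in $|\operatorname{Im}w|<1/2$, and $\Phi''$ is bounded on $|\operatorname{Im}w|\le1/4$. Also $\Phi(0)=\Phi'(0)=0$, and $V=\Phi''(0)$ lies in $[0,2|v|^2]$.

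**Bounding the higher derivatives.** We use the reflection argument of Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021). Let $U(t,y)=\operatorname{Re}\Phi(t+iy)$ and $0<a\le1/8$. On the strip $0\le y\le a$, the function $U(t,y)-U(t,2a-y)$ is harmonic. It is bounded because $\Phi''$ is bounded and $\partial_yU(t,0)=0$. It vanishes at $y=a$ and is nonnegative at $y=0$, so it is nonnegative throughout. Thus $\partial_yU(t,a)\le0$, which means

$$
\operatorname{Im}\Phi'(w)\ge0\qquad\text{for }0\le\operatorname{Im}w\le1/8.
$$

Write $\Phi'(w)=\sum_{n\ge1}a_nw^n$, where the $a_n$ are real and $a_1=V$. Then

$$
8^{-n}a_n=\frac2\pi\int_0^\pi\operatorname{Im}\Phi'(e^{i\alpha}/8)\sin n\alpha\,d\alpha .
$$

Since $|\sin n\alpha|\le n\sin\alpha$, we obtain $|a_n|\le n8^{n-1}V$, the classical bound for typically real functions. Summing the series gives

$$
|\Phi(iy)+Vy^2/2|\le16V|y|^3\le Vy^2/4\qquad\text{for }|y|\le1/64. \tag{S9}
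$$

**Bounding the integral.** Put $N=V+b$. By (S9), the difference $|F(iy)e^{-by^2/2}-e^{-Ny^2/2}|$ is at most $16N|y|^3e^{-Ny^2/4}$ for $|y|\le1/64$. Elsewhere it is at most $2e^{-by^2/2}$, because $|F(iy)|\le1$. Therefore

$$
\int F(iy)e^{-by^2/2}dy\ge\sqrt{\frac{2\pi}N}-\frac{256}N-2\sqrt{\frac{2\pi}b}\,e^{-b/8192}.
$$

Since $b\le N\le b+2|v|^2$, the right side is positive when $C_1$ is large enough. ∎

### S2.4 Proof of Corollary 1

The bounds on $s_K$ follow from $I(\mathbf 1)=K/\tau^2$. By sufficiency, the $m$ Gaussian observations are equivalent to one observation from $N(\vartheta,\tau^2/m)$. Proposition 2 shows that exact simulation is possible if and only if $\tau^2/m\le s_K$, which gives (i). For (ii), write $Z=\nu+G\mathbf 1$ with $G\sim N(0,s_K)$ independent of $\nu$. An equivariant estimator $T$ has error $T(Z)=G+T(\nu)$. ∎

## S3 Proofs of Results in Section 4

### S3.1 Proof of Proposition 3

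Let $\beta=\varepsilon/(2K)$, choose $h$ with $e^{\varepsilon h^2/4}\ge2\cdot3^K$, and take

$$
f_1(x)\propto\big(\cosh hx-e^{-h^2/2}\big)e^{-\beta x^2/2}.
$$

Its score has a bounded derivative. Put $c_{\pm1}=1/2$ and $c_0=-e^{-h^2/2}$. The product density is a signed combination of the $N(hj/\beta,\beta^{-1}I)$ densities, for $j\in\{-1,0,1\}^K$.

If $\beta\|S\|<1$, deconvolving $N(0,S)$ replaces each covariance by $\beta^{-1}I-S$. Expanding the squares shows that the result at $z$ is a positive multiple of $\sum_jt_j$, where

$$
t_j=\Big(\prod_kc_{j_k}\Big)\exp\big(hj^\top x-h^2j^\top\tilde Sj/2\big),\qquad x=(I-\beta S)^{-1}z,\quad\tilde S=S(I-\beta S)^{-1}.
$$

For a single coordinate, this sum is $e^{-h^2\tilde S/2}\cosh hx-e^{-h^2/2}$. It is nonnegative everywhere exactly when $\tilde S\le1$. Hence $\sigma^2=1/(1+\beta)$, and Condition 1 holds.

Now suppose all $S_{kk}\le1-\varepsilon$. Then $\beta\|S\|\le\varepsilon/2$, so $\tilde S_{kk}\le(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$. If $j_k=0$, then

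$$
\sqrt{|t_{j+e_k}t_{j-e_k}|}=\tfrac12e^{h^2(1-\tilde S_{kk})/2}\,|t_j|\ge3^K|t_j|.
$$

So every term whose index has a zero entry has modulus at most $3^{-K}\max_j|t_j|$. All other terms are positive, and one of them attains the maximum. The sum is therefore positive. ∎

### S3.2 Proof of Theorem 3

Let $P=1+q/5$, where

$$
q(w)=\cosh^4\tfrac w2\sinh^2\tfrac w2=\tfrac1{32}\big(\cosh3w+2\cosh2w-\cosh w-2\big).
$$

**The inequality $|P(x+iy)|\le P(x)$.** Put $w=x+iy$, $a=\sinh^2(x/2)$, $p=\sin^2(y/2)$ and $T_j=1-\cos jy$. Then $T_3+2T_2-T_1=-32q(iy)=32p(1-p)^2$. Since $\cosh3x\ge\cosh2x\ge\cosh x\ge1$,

$$
\Delta:=q(x)-\operatorname{Re}q(w)=\tfrac1{32}\big(T_3\cosh3x+2T_2\cosh2x-T_1\cosh x\big)\ge p(1-p)^2.
$$

Also $q(x)=(1+a)^2a$ and $|q(w)|=(1+a-p)^2(a+p)$, so

$$
|q(w)|-q(x)=p\big[(1-p)^2-ap-a^2\big]\le\min(\Delta,1).
$$

If this difference is positive, then $a<1$, so $|q(w)|+q(x)\le9$. In all cases $|q(w)|^2-q(x)^2\le9\Delta$. Consequently

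$$
P(x)^2-|P(w)|^2\ge\tfrac25\Delta-\tfrac9{25}\Delta\ge0.
$$

**Part (i).** We now have $\rho_1(y)\le y^2/2$, with equality at $y=2\pi$ by periodicity. So $\tau=1$. Condition 2 holds because $P\ge1$ on $\mathbb R$ and $P$ is a finite sum of exponentials.

Let $b=1/s_K-K\ge0$. Proposition 2(c) at $z=0$ shows that $\psi(y)=P(iy)^Ke^{-by^2/2}$ is a characteristic function. It is positive, since $P(iy)=1-\frac15\cos^4\frac y2\sin^2\frac y2$. The triangular function $\chi(y)=(1-|y|)_+$ has a nonnegative Fourier transform, so

$$
\int\psi(y)\chi(y-\pi)\,dy\le\int\psi(y)\chi(y)\,dy.
$$

On $|y|\le1$ we have $P(iy)\le e^{-cy^2}$, so the right side is at most $CK^{-1/2}$. On the left, use $P(iy)\ge1-(\pi-y)^4/80$ and integrate over $\pi-K^{-1/4}/2\le y\le\pi$. This gives at least $cK^{-1/4}e^{-b\pi^2/2}$. Hence $b\ge(\log K)/(2\pi^2)-C$.

**Part (ii).** The function $R(w)=320e^{3w}P(w)$ is a monic polynomial of degree six in $e^w$, with constant term one. So

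$$
F(w)=\prod_{l\ge1}R\big(l(w-4^l)\big)
$$

is entire and positive on $\mathbb R$, and $|F(x+iy)|\le F(x)$. Moreover $\log F(x)\le C(1+|x|)\log^2(2+|x|)$. Thus $f_1(x)\propto F(x)e^{-x^2/2}$ is a density with $\tau\ge1$.

Consider $F(4^j+iy/j)/F(4^j)$ as $j\to\infty$. The factors with $l>j$ have product $1+o(1)$. Those with $l<j$ have product $(1+o(1))\prod_{l<j}e^{6ily/j}$. Hence there are real $\alpha_j$ with

$$
e^{-i\alpha_jy}\,f_1(4^j+iy/j)/f_1(4^j)\longrightarrow P(iy).
$$

If $\sigma>0$, Proposition 2(c) shows that the left side times $e^{-y^2/(2\sigma^2j^2)}$ is a characteristic function. Then so is $P(iy)$, which is impossible because its coefficient of $\cos y$ is negative. Therefore $\sigma=0$, and (2) gives $s_K=0$ for every $K$. ∎
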